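\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\title{Batching with Abandonment: Undecidability of Threshold Optimality Under Nearly Geometric Patience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Pang proved that a queue-length threshold is optimal for discrete-time batching with Bernoulli arrivals and geometric patience. We ask for which other patience laws this remains true, and show that the question has no algorithmic answer. If a profitable geometric instance has a unique optimal threshold, that threshold survives every sufficiently small perturbation of the hazard rate. Suppose instead that the instance has rational data and two optimal thresholds, the larger at least $10$, and that the per-period arrival, abandonment, and discount rates are small, in any proportion. Then, after an arbitrarily small fixed change in the batch reward, it is undecidable whether any threshold policy is optimal for a given phase-type patience law, even if the hazard rate is arbitrarily close to the original constant. The laws are mixtures of a fixed finite list, and the input consists of the mixture weights, which are real algebraic numbers. Rational inputs suffice if the larger threshold is at least $11$ and the buffer initially holds one item with its own patience law. The result extends to repeated clearing and to the undiscounted entropic criterion with a small risk parameter of either sign.
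\end{abstract}

\section{Introduction}

Items collected for batch processing often do not wait indefinitely. Orders are cancelled, goods spoil, and customers leave. A controller who pays a fixed cost for each batch must weigh a larger batch against these losses. The simplest rule is to count the waiting items and to process them when the count reaches a threshold. \citet{WP} prove that this rule is optimal in a discrete-time model with Bernoulli arrivals in which every item abandons with the same probability $p$ in every period. A profitable instance has either one optimal threshold or two adjacent ones, and a forward recursion finds them.

A constant hazard rate makes the ages of the items irrelevant. Under any other patience law the controller can use the ages, and a threshold may or may not be optimal. The natural way to improve the theorem is to characterize the patience laws for which its conclusion holds, at least among phase-type laws or among small perturbations of the geometric law. We show that no effective characterization exists, even for laws in both classes.

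Our main result separates the two cases of the theorem of \citet{WP}. A unique optimal threshold remains optimal under all sufficiently small perturbations of the hazard rate (Theorem~\ref{thm:stable}). Near a tie between thresholds $n$ and $n+1$, optimality can express that a prescribed integer polynomial is nonnegative on $\Z_+^n$ (Theorem~\ref{thm:universal}). For $n\ge9$ it is therefore undecidable whether any threshold policy is optimal (Theorem~\ref{thm:undecidable}). The last two statements concern ties with rational data and short periods, meaning that $p$, the arrival probability $q$, and the discount rate are small. The load $q/p$ is unrestricted. The batch reward is adjusted once, by an arbitrarily small amount, and the only input is a vector of algebraic mixture weights of fixed length.

The usual reductions for controlled Markov chains do not apply here, for two reasons. First, they design a transition structure and let the controller select among its transitions. Here the items are independent and identically distributed, the costs are linear in the count, and the controller can only stop. Second, the one object we may design, the patience law, also governs all future arrivals. Any change made to encode a polynomial alters the environment in which that polynomial is evaluated.

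The proof uses the ages of $n$ waiting items as $n$ integer unknowns. The value of waiting for one more item is multilinear in their residual patience laws. When periods are short, the multilinear forms are nearly diagonal, because the next arrival completes the batch only if all $n$ items are still present. A nearly diagonal form is flexible enough to produce any polynomial of bounded degree. A fixed-point argument then removes the effect of future arrivals exactly.

We also treat repeated clearing, the entropic criterion with a small risk parameter, and a variant with one exceptional initial item in which all data are rational. These results concern exact optimality. The threshold policy loses little in our examples, and we do not settle the case of rational data with a single patience law.

\subsection{Literature Review}

\noindent{\it Batching and Clearing.}
Threshold rules for dispatching and batch service go back to \citet{Ross} and \citet{DS}. \citet{Larranaga} prove their optimality with exponential patience under the average-cost criterion. \citet{WP} treat geometric patience under risk-neutral, risk-sensitive, and repeated-clearing criteria, and their model is our starting point. \citet{Berg} study a fixed delay limit and compare simple batching rules with the optimal policy.

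\noindent{\it Complexity of Queueing Control.}
\citet{PT} prove that optimal control of closed multiclass networks is EXP-complete, and \citet{YV} establish NP-hardness for matching with impatience. Stability is undecidable for constrained random walks and for multiclass networks under priority policies \citep{Gamarnik,GK}. These constructions use many classes or buffers. We know of no earlier undecidability result for the control of a single buffer with one class of items.

\noindent{\it Undecidability in Probabilistic Models.}
Infinite-horizon control of general partially observed Markov chains is undecidable \citep{MHC}. The closest antecedent of our encoding is the reduction of Hilbert's tenth problem to probabilistic automata; see \citet{Bell} and the references there. We borrow its idea that powers of Jordan blocks supply integer unknowns and Kronecker products multiply them. In that setting the initial and accepting vectors can be chosen to fit the polynomial. Here they are dictated by the queue, and most of our work goes into overcoming this constraint. Lemma~\ref{lem:walsh} is an elementary relative of the universality of high-rank forms \citep{KZ}.

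\subsection{Organization of the Paper}

Section~\ref{sec:model} describes the model and states the main theorems, and Section~\ref{sec:ext} states the extensions. Sections~\ref{sec:stable} and~\ref{sec:main} prove the main theorems, and Section~\ref{sec:conclusion} concludes. The Appendix proves the supporting results and the extensions.

\section{Model and Results}\label{sec:model}

\subsection{Problem Formulation}

\noindent{\it State dynamics.}
In each period one item arrives with probability $q\in(0,1)$. It has age $0$ at the start of the next period. Patience times are i.i.d.\ copies of a variable $L\in\{1,2,\dots\}$, independent of the arrivals. We write $\bar F(a)=\mathbb P(L>a)$. An item of age $a$ abandons during the current period with probability
\[
h(a)=1-\bar F(a+1)/\bar F(a),
\]
and we assume $0<h(a)<1$. The state $X_t$ is the finite set of ages present at the start of period $t$. It contains $|X_t|$ items, of which $A_t$ abandon in that period.

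\noindent{\it Policies and rewards.}
The controller observes the ages but not the patience times. A policy is an almost surely finite stopping time $\tau$, and its reward is
\[
\cR(\tau)=\delta^\tau S(|X_\tau|)-\sum_{t<\tau}\delta^t\bigl(\rho+c|X_t|+\delta\gamma A_t\bigr),
\qquad S(j)=\beta j-\alpha .
\]
Here $\delta\in(0,1]$ and $\beta,c,\gamma>0$. The model of \citet{WP} has $h\equiv p$, $\rho=0$, and $\alpha>0$. We allow a time charge $\rho\ge0$ and any real $\alpha$ in order to cover repeated clearing later.

For $\delta<1$ the reward from a given state is bounded. For $\delta=1$, a path that ends above its current level must spend a period at each intermediate level, so
\begin{equation}\label{eq:pathwise}
\cR(\tau)\le\cR(t)+\sum_{j\ge0}(\beta-cj)^+\qquad\text{for }t\le\tau .
\end{equation}
Thus the value $\E_x\cR(\tau)$ is well defined in $[-\infty,\infty)$. The threshold policy $\pi_\theta$ stops at $\tau_\theta=\inf\{t:|X_t|\ge\theta\}$. Unless another initial state is specified, \emph{optimal} means optimal among all policies from the empty buffer.

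\noindent{\it Phase-type laws.}
A law is \emph{phase-type} if it is the absorption time of a finite Markov chain. We call it \emph{rational} if the initial and transition probabilities are rational. A real algebraic number is encoded by an integer polynomial and an isolating interval, so arithmetic and comparisons are computable.

\subsection{The Geometric Benchmark}

A \emph{geometric instance} has $h\equiv p$. Fix a threshold $\theta$, and let $V(j)$ be the value of $\pi_\theta$ from $j$ items in this instance. Put $\Delta V(j)=V(j+1)-V(j)$ and
\[
Q(j)=-\rho-(c+\delta\gamma p)j+\delta\,\E V(\hat X_j),
\]
where $\hat X_j$ is the count one period after a count of $j$.

An instance of the model of \citet{WP} is \emph{profitable} if some threshold has positive value from the empty buffer. We use the following facts about profitable instances \citep[Theorem~1, Proposition~3, Lemmas~6--8]{WP}. There is one optimal threshold or there are two adjacent ones. If $\theta$ is optimal, then $V=\max\{S,Q\}$, and $V>S$ below the smallest optimal threshold. Moreover,
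\begin{equation}\label{eq:fg}
V(j)=g(j)V(0)+f(j),\qquad 0\le j\le\theta,
\end{equation}
where $f$ and $g$ are nondecreasing, convex, and independent of $\alpha$ and $\beta$, and $f$ is strictly convex. Hence a profitable instance whose optimal thresholds are $\theta-1$ and $\theta$ satisfies the following condition.

\begin{assumption}[Tie at $\theta$]\label{ass:tie}
$V(0)\ge0$, $\ 0\le\Delta V(j)<\beta$ for $j<\theta-1$, and $\Delta V(\theta-1)=\beta$.
\end{assumption}

Ties exist for all $p,q,c,\gamma$ and $\theta\ge3$: take $\delta=1$, $\beta=f(\theta)-f(\theta-1)$, and $\alpha$ small.

\subsection{Stability Away from Ties}

\begin{theorem}[Stability]\label{thm:stable}
Suppose that a profitable geometric instance has a unique optimal threshold $\theta$. There is $\eps>0$ such that $\pi_\theta$ is optimal from every state under every patience law with $\sup_a|h(a)-p|\le\eps$.
\end{theorem}

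\subsection{Undecidability Near Ties}

\begin{theorem}[Encoding of polynomial inequalities]\label{thm:universal}
For all integers $n,d\ge2$ there is $\omega_0(n,d)>0$ with the following property. Take a geometric instance with rational data that satisfies Assumption~\ref{ass:tie} at $\theta=n+1$ and has $\max\{p,q,1-\delta\}\le\omega_0(n,d)$. Let $\eps>0$. Then there are rational $\alpha',\beta'$ within $\eps$ of $\alpha,\beta$, rational phase-type laws $F_1,\dots,F_N$, and an algorithm that does the following.

Given $R\in\Z[k_1,\dots,k_n]$ of degree at most $d$ in each variable, it returns a probability vector $w$ with algebraic entries. With patience law $\sum_l w_lF_l$, and with $\alpha',\beta'$ in place of $\alpha,\beta$:
\begin{enumerate}
\item[(i)] (Nearly constant hazard) $|h(a)-p|\le\eps$ for every age $a$.
\item[(ii)] (Best threshold) $\pi_\theta$ is strictly better than every other threshold policy from the empty buffer.
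\item[(iii)] (Optimality) $\pi_\theta$ is optimal if and only if $R(k)\ge0$ for all $k\in\Z_+^n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Undecidability]\label{thm:undecidable}
For every $\theta\ge10$ there is $\omega_\theta>0$ with the following property. Take a geometric instance with rational data that satisfies Assumption~\ref{ass:tie} at $\theta$ and has $\max\{p,q,1-\delta\}\le\omega_\theta$. For every $\eps>0$ there are rational $\alpha',\beta'$ within $\eps$ of $\alpha,\beta$ and rational phase-type laws $F_1,\dots,F_N$ for which no algorithm solves this problem:
\begin{quote}
Given algebraic weights $w$ such that $\sum_l w_lF_l$ has hazard rate within $\eps$ of $p$ at every age, decide whether some threshold policy is optimal under this patience law and the batch reward $\beta'j-\alpha'$.
\end{quote}
The same holds for the question whether $\pi_\theta$ itself is optimal.
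\end{theorem}

\begin{remark}[What the theorem excludes]\label{rem:scope}
No finite Boolean combination of polynomial inequalities in $w$ with algebraic coefficients characterizes threshold optimality on this family. In the instances we construct, a failure of optimality always has a finite witness: a set of $\theta-1$ ages at which stopping beats following $\pi_\theta$. Each candidate witness can be checked exactly, so the ages in the smallest witness have no computable bound. On the other hand, the loss of $\pi_\theta$ tends to zero with $\eps$; see \eqref{eq:loss}.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Rational Data}

Irrational weights arise only because the law being tuned also governs future arrivals. They disappear when the tuning is confined to one item.

\begin{theorem}[One exceptional item]\label{thm:rational}
Under the hypotheses of Theorem~\ref{thm:undecidable}, let $\theta\ge11$. Suppose that the buffer initially holds one item of age $0$, with its own patience law. One can fix $\alpha',\beta',F_1,\dots,F_N$ as in that theorem, and a rational phase-type law for all arriving items, so that the following is undecidable: given \emph{rational} weights $w$ for the law $\sum_lw_lF_l$ of the initial item, is some threshold policy optimal from this initial state? Both hazard rates can be required to lie within $\eps$ of $p$.
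\end{theorem}

\subsection{Repeated Clearing}

In repeated clearing, the buffer is emptied at each stop and the same stopping rule $\tau\ge1$ is used in every cycle. With $\rho=0$, the long-run average reward is $\E\cR(\tau)/\E\tau$, where $\delta=1$ and $\E\tau<\infty$. For $\delta<1$ the total discounted reward is $\E\cR(\tau)/(1-\E\delta^\tau)$.

\begin{corollary}\label{cor:repeated}
Take a geometric repeated-clearing instance with rational data, under either criterion. Suppose that its optimal value is positive and is attained by thresholds $\theta-1$ and $\theta$, where $\theta\ge10$ and $\max\{p,q,1-\delta\}\le\omega_\theta$. Then the conclusion of Theorem~\ref{thm:undecidable} holds for that criterion, provided that the fixed cost, an algebraic number within $\eps$ of $\alpha$, is also part of the input.
\end{corollary}

\subsection{The Entropic Criterion}

For $\eta\ne0$, the entropic value of a policy is $\eta^{-1}\log\E e^{\eta\cR(\tau)}$. It is risk seeking for $\eta>0$ and risk averse for $\eta<0$.

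\begin{theorem}[Risk-sensitive batching]\label{thm:entropic}
In Theorems~\ref{thm:universal} and~\ref{thm:undecidable}, let $\delta=1$. There is $\eta_0>0$, depending on the fixed data of those theorems, such that their conclusions hold for the entropic criterion whenever $0<|\eta|\le\eta_0$ and $e^\eta$ is rational. The weights $w$ depend on $\eta$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:stable}}\label{sec:stable}

This section reduces the optimality of $\pi_\theta$ to a comparison at states with fewer than $\theta$ items. The two lemmas are proved in Appendix~\ref{app:stable}. Throughout the paper, $K$ denotes a finite constant that may change from line to line.

\begin{lemma}[Continuity and multilinearity]\label{lem:basic}
Start $\pi_\theta$ with $j<\theta$ items. Let item $i$ have hazard $h_i(t)$ in period $t$, and let arriving items have hazard function $h$, all with values in $[p/2,(1+p)/2]$.
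\begin{enumerate}
\item[(i)] $\mathbb P(\tau_\theta>t)\le Ke^{-t/K}$, with $K$ depending only on $p,q,\theta$. This also holds conditionally on the departure times of the initial items.
\item[(ii)] The value is a uniformly continuous function of $(h_1,\dots,h_j,h)$ in the product topology.
\item[(iii)] With $G_i(t)=\prod_{u<t}(1-h_i(u))$, the value equals
\begin{equation}\label{eq:multi}
\sum_{t_1,\dots,t_j\ge1}\Gamma(t_1,\dots,t_j)\prod_{i=1}^j\bigl(G_i(t_i-1)-G_i(t_i)\bigr),
\end{equation}
where the kernel $\Gamma$ is bounded, symmetric, and independent of $G_1,\dots,G_j$.
\end{enumerate}
\end{lemma}

An \emph{$\eps$-perturbation} of a geometric instance has a hazard function within $\eps$ of $p$ and batch reward $S'(j)=\beta'j-\alpha'$, where $\alpha',\beta'$ are within $\eps$ of $\alpha,\beta$. Let $W(x)$ be the value of $\pi_\theta$ from state $x$ in the perturbed instance.

\begin{lemma}[Verification]\label{lem:verify}
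Suppose that $0\le\Delta V\le\beta$ and $Q(\theta)<S(\theta)$; both follow from Assumption~\ref{ass:tie}. As $\eps\downarrow0$, $W(x)-V(|x|)\to0$ uniformly over $\eps$-perturbations and states with $|x|\le\theta$. Moreover, there is $\kappa_0>0$ such that the following hold for all small $\eps$.
\begin{enumerate}
\item[(i)] If $|x|\ge\theta$, continuing for one period and then following $\pi_\theta$ has value at most $W(x)-\kappa_0|x|$.
\item[(ii)] If $W(x)\ge S'(|x|)$ whenever $|x|<\theta$, then $\pi_\theta$ is optimal from every state. Otherwise it is not optimal from the empty buffer.
\item[(iii)] Every threshold above $\theta$ is strictly worse than $\theta$ from any state with $|x|\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By \eqref{eq:fg}, $V$ is nondecreasing and convex on $\{0,\dots,\theta\}$. Since $V(\theta-1)>S(\theta-1)$, we have $0\le\Delta V\le\beta$. If $Q(\theta)=S(\theta)$, then $V$ would solve the evaluation equations of $\pi_{\theta+1}$, contradicting uniqueness. Thus Lemma~\ref{lem:verify} applies. Because $V(j)>S(j)$ for $j<\theta$, we have $W(x)>S'(|x|)$ for all $|x|<\theta$ once $\eps$ is small. Part~(ii) of the lemma completes the proof.
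\end{proof}

\section{Proof of Theorems~\ref{thm:universal} and~\ref{thm:undecidable}}\label{sec:main}

We first prescribe the residual patience of $n$ items freely, with geometric patience for arrivals. We then assemble these prescriptions into one patience law and correct the resulting error. The supporting results are proved in Appendix~\ref{app:main}. Assumption~\ref{ass:tie} is in force, and
\[
\theta=n+1,\qquad s=1-p,\qquad \omega=\max\{p,q,1-\delta\},\qquad T=2^{(n-1)d}>n .
\]
Let $\cP$ be the space of real polynomials in $y_1,\dots,y_n$ of degree at most $d$ in each variable. We give it the norm
\[
\|z\|=\max\bigl\{|z(y)|:\ y\in\{1,\tfrac12,\dots,\tfrac1{d+1}\}^n\bigr\}.
\]

\subsection{The Local Construction}

Let $\cW[G_1,\dots,G_n]$ denote \eqref{eq:multi} for $n$ initial items when arrivals have hazard $p$. Put $G^0(t)=s^t$. We regard a vector in $\R^T$ as a function supported on $\{1,\dots,T\}$, and write $e_t$ for the indicator of time $t$. By multilinearity, there are symmetric $\ell$-linear forms $\cD_\ell$ on $\R^T$ such that
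\begin{equation}\label{eq:expand}
\cW[G^0+\phi_1,\dots,G^0+\phi_n]=S(n)+\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}\cD_{|I|}\bigl((\phi_i)_{i\in I}\bigr).
\end{equation}
The \emph{diagonal} form of order $\ell$ is $\sum_{t=1}^T\phi_1(t)\cdots\phi_\ell(t)$.

\begin{lemma}[Near diagonality]\label{lem:diag}
There are $\mu_1,\dots,\mu_n>0$ such that, for $\ell\le n$ and $t_1,\dots,t_\ell\in\{1,\dots,T\}$,
\[
\bigl|\mu_\ell^{-1}\cD_\ell(e_{t_1},\dots,e_{t_\ell})-\one\{t_1=\dots=t_\ell\}\bigr|\le K\omega .
\]
The constant $K$ depends only on $n$ and $T$.
\end{lemma}

For $J\in\{0,\dots,d\}^{n-1}$, let $I(J)=\{i:J_i\ne0\}$. Given vectors $\xi_{ij}\in\R^T$ for $1\le i<n$ and $1\le j\le d$, write $\xi_J=(\xi_{i,J_i})_{i\in I(J)}$.

\begin{lemma}[Cancellation and independence]\label{lem:walsh}
There is $\eps_0(n,d)>0$ with the following property. For each nonempty $I\subseteq\{1,\dots,n\}$, let $\mathcal E_I$ be an $|I|$-linear form on $\R^T$ whose coefficients are within $\eps_0$ of those of the diagonal form. Then there are vectors $\xi_{ij}$ such that:
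\begin{enumerate}
\item[(i)] $\mathcal E_{I(J)}(\xi_J)=0$ for every $J\ne0$;
\item[(ii)] the functionals $\mathcal E_{I(J)\cup\{n\}}(\xi_J,\cdot\,)$, for $J\in\{0,\dots,d\}^{n-1}$, are linearly independent.
\end{enumerate}
\end{lemma}

We now fix $\omega_0(n,d)$ so that the error in Lemma~\ref{lem:diag} is less than $\min\{\eps_0,1/T\}$ whenever $\omega\le\omega_0$. In particular, $\cD_2$ is then positive definite.

A \emph{pattern} is a function $U(t;y)$ of $t\in\Z$ and $y\in[0,1]$ with three properties: it is a polynomial of degree at most $d$ in $y$, it equals $1$ for $t\notin[0,T]$, and $U(0;y)=U(0)$ does not depend on $y$. Its \emph{size} is the maximum over $t$ of the sum of the absolute values of the coefficients of $U(t;\cdot)-1$. Given patterns $U_1,\dots,U_n$, a \emph{position} is a triple $(i,\sigma,y)$ consisting of a type $i$, an offset $\sigma\in\Z$, and a parameter $y$. It specifies the survival function
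\[
G(t)=s^t\,U_i(\sigma+t;y)/U_i(\sigma;y).
\]
The value of $n$ positions is $\cW$ evaluated at their survival functions. The positions are \emph{aligned} if, in some order, they are $(1,0,y_1),\dots,(n,0,y_n)$.

\begin{proposition}[Local encoding]\label{prop:local}
Suppose that $\omega\le\omega_0(n,d)$, and let $\eps'>0$. There are rational numbers $r,\kappa>0$ and $\lambda$, with $|\lambda-S(n)|\le\eps'$, and patterns $U_1,\dots,U_{n-1},U_n^z$, such that the following hold for every $z\in\cP$ with $\|z\|\le r$.
\begin{enumerate}
\item[(i)] All patterns have size at most $\eps'$. The coefficients of $U_1,\dots,U_{n-1}$ are fixed rationals. Those of $U_n^z$ are affine functions of $z$ over $\mathbb Q$, and $U_n^z(0)$ does not depend on $z$.
\item[(ii)] Aligned positions have value within $r/4$ of $\lambda+z(y_1,\dots,y_n)$.
\item[(iii)] Any $n$ positions that are not aligned have value at least $\lambda+\kappa$.
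\end{enumerate}
\end{proposition}

\subsection{The Patience Law}

Define $\alpha'$ and $\beta'$ by
\begin{equation}\label{eq:newcost}
S'(\theta)=S(\theta),\qquad S'(n)=\lambda .
\end{equation}
They are rational and within $\theta\eps'$ of $\alpha$ and $\beta$. This change does not affect the value of $\pi_\theta$ from states with at most $n$ items.

Let $M>T+1$ be an integer, and put $m=(n+1)M$ and $y(k)=M/(M+k)$. Write each age as $a=km+iM+t$ with $0\le i\le n$ and $0\le t<M$. With $U_0\equiv1$ and $U_n=U_n^z$, set
\begin{equation}\label{eq:law}
u(a)=(1+k/M)^d\,U_i\bigl(t;y(k)\bigr),\qquad \bar F_z(a)=s^au(a).
\end{equation}
Thus the $n$ patterns recur with period $m$, far apart from one another, and their $k$th recurrence carries the parameter $y(k)$. Let $W_z$ be the value of $\pi_\theta$ under this law.

\begin{lemma}[Phase-type representation]\label{lem:ph}
Given $\eps>0$, the following hold for all small $\eps'$, all large $M$, and all $\|z\|\le r$.
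\begin{enumerate}
\item[(i)] $\bar F_z$ is a survival function whose hazard rate is within $\eps$ of $p$.
\item[(ii)] Its law is a mixture of rational phase-type laws $F_1,\dots,F_N$ that depend only on $p,m,d$. The weights are affine functions of $z$ over $\mathbb Q$.
\item[(iii)] For each state $x$, $W_z(x)$ is a computable rational function of $z$ over $\mathbb Q$, with no pole in the ball $\|z\|\le r$.
\end{enumerate}
\end{lemma}

\subsection{Exact Encoding}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Assumption~\ref{ass:tie} gives $V(j)>S(j)$ for $j<n$. Decrease $\eps$ so that Lemma~\ref{lem:verify} applies and $W(x)-S'(|x|)$ has a positive lower bound over all $\eps$-perturbations and all $|x|<n$. Choose $\eps'\le\eps/\theta$ small enough for Lemma~\ref{lem:ph}, and apply Proposition~\ref{prop:local}. Part~(i) of the theorem then holds for every $\|z\|\le r$.

\smallskip\noindent{\it Comparison with the local construction.}
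Call the ages $km+iM$ with $1\le i\le n$ \emph{peaks}. To an age $a$ with nearest peak $km+iM$, breaking ties arbitrarily, assign the position $(i,\,a-km-iM,\,y(k))$. The states whose positions are aligned are exactly the \emph{coding states}
\[
x(k)=\{k_im+iM:1\le i\le n\},\qquad k\in\Z_+^n .
\]
Fix a horizon $H$. Every other peak is at least $M/2$ away from $a$, and the factor $(1+k/M)^d$ changes by a ratio of at most $(1+1/M)^d$ between consecutive ages. As $M\to\infty$, the hazards at ages $a,\dots,a+H$ therefore differ from those of the assigned position by $o(1)$, uniformly in $a$ and $z$. Arriving items have hazard exactly $p$ at ages below $M-1$.

By Lemma~\ref{lem:basic}(ii), we can fix $M$ so that, for all $\|z\|\le r$ and $|x|=n$, $W_z(x)$ is within $\min\{r/4,\kappa/2\}$ of the value of the assigned positions. Consequently, there is $\kappa_1>0$ such that
\begin{equation}\label{eq:margin}
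W_z(x)\ge S'(|x|)+\kappa_1\qquad\text{if $|x|\le n$ and $x$ is not a coding state.}
\end{equation}
The choices made so far do not depend on $R$.

\smallskip\noindent{\it The value at coding states is a polynomial.}
For fixed $i$ and $t\ge0$, the quantity $u(k_im+iM+t)$ is a polynomial of degree at most $d$ in $k_i$. Put $y_i=y(k_i)$, so that $k_i=M(1-y_i)/y_i$ and $u(k_im+iM)=U_i(0)y_i^{-d}$. The survival function of the $i$th item of $x(k)$ is
\[
G_i(t)=s^t\,y_i^d\,u(k_im+iM+t)/U_i(0),
\]
which is a polynomial of degree at most $d$ in $y_i$. Every finite partial sum of \eqref{eq:multi} thus belongs to $\cP$. These sums converge at all points $(y(k_1),\dots,y(k_n))$. Since $y(jM)=1/(j+1)$, they converge in norm. Hence there is $\Phi_z\in\cP$ with
\begin{equation}\label{eq:Phi}
W_z(x(k))-S'(n)=\Phi_z\bigl(y(k_1),\dots,y(k_n)\bigr)\qquad\text{for all }k\in\Z_+^n .
\end{equation}
By Proposition~\ref{prop:local}(ii) and the choice of $M$, we have $\|\Phi_z-z\|\le r/2$. By Lemma~\ref{lem:ph}(iii) and interpolation, $z\mapsto\Phi_z$ is a rational map over $\mathbb Q$ that is continuous on the ball.

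\smallskip\noindent{\it Removing the error.}
Given $R$, define
\[
R^*(y)=\vartheta\,(y_1\cdots y_n)^d\,R\Bigl(\frac{M(1-y_1)}{y_1},\dots,\frac{M(1-y_n)}{y_n}\Bigr)\in\cP,
\]
where $\vartheta>0$ is a rational small enough that $\|R^*\|\le r/4$. The continuous map $z\mapsto R^*+z-\Phi_z$ sends the ball $\|z\|\le r$ into itself. By Brouwer's theorem it has a fixed point, that is, a solution of
\begin{equation}\label{eq:solve}
\Phi_z=R^*,\qquad\|z\|\le r .
\end{equation}
After clearing denominators, this is a finite system of polynomial equations and inequalities over $\mathbb Q$. Such a system has a real algebraic solution whenever it has a real solution \citep{Tarski}. The algorithm enumerates algebraic vectors until it finds one, and returns the corresponding weights from Lemma~\ref{lem:ph}(ii).

\smallskip\noindent{\it Conclusion.}
For this $z$, \eqref{eq:Phi} shows that $W_z(x(k))-S'(n)$ has the sign of $R(k)$. Together with \eqref{eq:margin} and Lemma~\ref{lem:verify}(ii), this proves~(iii).

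A threshold below $\theta$ stops either at the empty state or at a state containing an item of age $0$. Neither is a coding state, so by \eqref{eq:margin} it is strictly better to continue with $\pi_\theta$. Thresholds above $\theta$ are covered by Lemma~\ref{lem:verify}(iii). This proves~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
We use Matiyasevich's nine unknowns theorem, whose proof is published in \citet{Jones}. It states that for every recursively enumerable set $E$ of positive integers there is $P\in\Z[e,k_1,\dots,k_9]$ such that $e\in E$ if and only if $P(e,k)=0$ for some $k\in\Z_+^9$.

Fix an undecidable such $E$ and its polynomial $P$. Put $d=2\deg P$, $n=\theta-1\ge9$, and $\omega_\theta=\omega_0(n,d)$. Given $e$, apply Theorem~\ref{thm:universal} to
\[
R(k_1,\dots,k_n)=2P(e,k_1,\dots,k_9)^2-1 .
\]
This polynomial is nonnegative on $\Z_+^n$ exactly when $e\notin E$. By parts~(ii) and~(iii), this happens exactly when $\pi_\theta$ is optimal, and exactly when some threshold policy is optimal. An algorithm for either question would decide $E$.
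\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The risk-neutral theorem of \citet{WP} extends to a neighborhood of every profitable instance with a unique optimal threshold. It cannot be extended to an effective necessary and sufficient condition on phase-type patience laws with algebraic parameters, even for nearly constant hazard rates and a batch size of ten. Results for such laws must therefore give sufficient conditions or performance guarantees, or restrict the shape of the hazard rate.

Several questions remain open. We do not know whether undecidability holds with rational data and a single patience law. Our hazard rates oscillate, so monotone hazard rates may still admit a characterization. We have also not treated ties with long periods or the capped risk-averse criterion of \citet{WP}. Finally, the batch size ten comes from the nine unknowns theorem, and Theorem~\ref{thm:universal} would transfer any reduction in the number of unknowns.

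\begin{thebibliography}{99}

\bibitem[Bell(2019)]{Bell}
P.~C. Bell. Polynomially ambiguous probabilistic automata on restricted languages. arXiv:1902.09407, 2019.

\bibitem[Berg et~al.(1998)]{Berg}
M.~Berg, F.~van der Duyn Schouten, and J.~Jansen. Optimal batch provisioning to customers subject to a delay-limit. \emph{Management Science}, 44(5):684--697, 1998.

\bibitem[Deb and Serfozo(1973)]{DS}
R.~K. Deb and R.~F. Serfozo. Optimal control of batch service queues. \emph{Advances in Applied Probability}, 5(2):340--361, 1973.

\bibitem[Gamarnik(2002)]{Gamarnik}
D.~Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Mathematics of Operations Research}, 27(2):272--293, 2002.

\bibitem[Gamarnik and Katz(2009)]{GK}
D.~Gamarnik and D.~Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \emph{Annals of Applied Probability}, 19(5):2008--2037, 2009.

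\bibitem[Jones(1982)]{Jones}
J.~P. Jones. Universal Diophantine equation. \emph{Journal of Symbolic Logic}, 47(3):549--571, 1982.

\bibitem[Kazhdan and Ziegler(2020)]{KZ}
D.~Kazhdan and T.~Ziegler. Properties of high rank subvarieties of affine spaces. \emph{Geometric and Functional Analysis}, 30:1063--1096, 2020.

\bibitem[Larra\~naga et~al.(2015)]{Larranaga}
M.~Larra\~naga, O.~J. Boxma, R.~N\'u\~nez-Queija, and M.~S. Squillante. Efficient content delivery in the presence of impatient jobs. In \emph{27th International Teletraffic Congress}, pages 73--81, 2015.

\bibitem[Madani et~al.(2003)]{MHC}
O.~Madani, S.~Hanks, and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147:5--34, 2003.

\bibitem[Papadimitriou and Tsitsiklis(1999)]{PT}
C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24(2):293--305, 1999.

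\bibitem[Ross(1969)]{Ross}
S.~M. Ross. Optimal dispatching of a Poisson process. \emph{Journal of Applied Probability}, 6(3):692--699, 1969.

\bibitem[Tarski(1951)]{Tarski}
A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem[Wang and Pang(2026)]{WP}
S.~Wang and G.~Pang. Optimal batching with abandonment: Threshold policies under risk-neutral and risk-sensitive criteria. arXiv:2611.11281, 2026.

\bibitem[Yan and Varma(2026)]{YV}
C.~Yan and S.~M. Varma. Impatience makes matching NP-hard. arXiv:2611.20234, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Supporting Proofs for Section~\ref{sec:stable}}\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Whatever the initial items do, the count reaches $\theta$ once $\theta$ consecutive periods bring arrivals none of which leaves in the meantime. Disjoint blocks of $\theta$ periods have this property independently, each with probability at least $q^\theta((1-p)/2)^{\theta^2}$. This proves~(i).

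The cost per period before $\tau_\theta$ is bounded. By~(i), the value is therefore the uniform limit of $\E[\cR(\tau_\theta);\tau_\theta\le H]$ as $H\to\infty$. Each of these expectations is a polynomial in finitely many hazards, and the product space is compact, which proves~(ii). For~(iii), let $\Gamma(t_1,\dots,t_j)$ be the expected reward when item $i$ is due to leave during period $t_i-1$. It is bounded by~(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
We use the coupling in \citet[Lemma~2]{WP}. One extra item raises the next count by $0$ or $1$, so $0\le\Delta V\le\beta$ implies $\Delta Q\le\beta-c$. Under Assumption~\ref{ass:tie} we have $Q(\theta-1)=S(\theta-1)$, and hence $Q(\theta)<S(\theta)$. Under the hypotheses of the lemma, there is thus $\kappa_0>0$ with $S(j)-Q(j)\ge2\kappa_0j$ for all $j\ge\theta$.

The uniform convergence follows from Lemma~\ref{lem:basic}(ii) and $S'(\theta)\to S(\theta)$. It implies $|W(x)-V(|x|)|\le o(1)(1+|x|)$ for all $x$. From a state with $j$ items, the next count can be coupled with $\hat X_j$ so that their expected distance is at most $\eps j$. Since $V$ is $\beta$-Lipschitz, continuing once has value $Q(j)+o(1)j$. For $j\ge\theta$ we also have $W(x)=S(j)+o(1)j$. This proves~(i).

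Below level $\theta$, continuing once has value exactly $W$. Hence
\[
Z_t=\cR(t)+\delta^t\bigl(W(X_t)-S'(|X_t|)\bigr)
\]
is a supermartingale, and $Z_t-\cR(t)$ is bounded. Let $\tau$ have finite value. If $\delta<1$, then $Z$ is bounded. If $\delta=1$, then \eqref{eq:pathwise} gives the integrable lower bound $Z_{t\wedge\tau}\ge\cR(\tau)-K$. In both cases Fatou's lemma gives $\E_xZ_\tau\le W(x)$, that is,
\begin{equation}\label{eq:loss}
\E_x\cR(\tau)\le W(x)+\E_x\bigl[\delta^\tau\bigl(S'(|X_\tau|)-W(X_\tau)\bigr)\bigr].
\end{equation}
This proves the first assertion of~(ii).

Conversely, suppose that $W(x)<S'(|x|)$ for some $|x|<\theta$. With positive probability, arrivals occur at exactly the times needed to produce $x$ from the empty buffer and no item leaves. Stopping at $x$ as well as at level $\theta$ then strictly improves on $\pi_\theta$.

Finally, a threshold above $\theta$ makes the last term of \eqref{eq:loss} vanish, so its value is at most $W$ at every state. At level $\theta$ it continues, and by~(i) its value there is at most $W-\kappa_0\theta$. It must pass through that level, which proves~(iii).
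\end{proof}

\section{Supporting Proofs for Section~\ref{sec:main}}\label{app:main}

We first record some consequences of the tie. Put $\bar\rho=\rho+(1-\delta)S(\theta)$. From at most $n$ items,
\[
\cR(\tau_\theta)=S(\theta)-\cK,\qquad
\cK=\sum_{t<\tau_\theta}\delta^t\bigl(\bar\rho+c|X_t|+\delta\gamma A_t\bigr).
\]
Let $C_j=S(\theta)-V(j)$ be the mean of $\cK$ from $j$ geometric items. Assumption~\ref{ass:tie} gives $S(\theta)\ge\beta$ and
\begin{equation}\label{eq:C}
\bar\rho\ge(1-\delta)\beta,\qquad C_n=\beta,\qquad \beta\le C_j\le\theta\beta\quad(j\le n).
\end{equation}
Conditioning on the first period yields $\beta=C_n\ge\bar\rho+nc+\delta(1-q)\beta$. Therefore
\begin{equation}\label{eq:small}
\bar\rho+nc\le2\omega\beta,\qquad nc\le q\beta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Constants in $O(\cdot)$ depend only on $n$ and $T$. For $b\in\{0,1\}^\ell$, let item $i\le\ell$ be present exactly at times $0,\dots,t_i-1+b_i$. Give the other initial items and all arrivals geometric patience, using the same randomness for every $b$. Let $\cK^b$ be the resulting cost. Adding $e_t$ to a survival function moves unit mass from a departure in period $t-1$ to a departure in period $t$. Hence
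\[
\cD_\ell(e_{t_1},\dots,e_{t_\ell})=-\sum_b(-1)^{\ell-|b|}\,\E\cK^b .
\]

Let $\hat\cK^b$ be the cost when stopping is forbidden through time $T$ and $\pi_\theta$ is used afterwards. The counts after time $T$ do not depend on $b$, so
\[
\hat\cK^b=\hat\cK^0+\chi\sum_{i\le\ell}b_i\delta^{t_i},\qquad \chi=c-(1-\delta)\gamma .
\]
The saving $\Sigma^b=\hat\cK^b-\cK^b$ is nonnegative, and it vanishes unless the count reaches $\theta$ by time $T$. By \eqref{eq:C} and \eqref{eq:small}, its conditional mean given the history up to time $T+1$ is $O(\beta+\gamma)$.

Consider periods $0,\dots,T$. If they contain no arrival, then $\Sigma^b=0$. The probability that they contain an arrival together with either a second arrival or the departure of a geometric item is $O(q\omega)$. In the remaining case there is a single arrival, first present at some time $t_0$, and no geometric item leaves. For each $t_0$ this has probability $q(1+O(\omega))$.

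In that case the count reaches $\theta$ by time $T$ exactly when $t_0\le t_i-1+b_i$ for all $i\le\ell$. The saving then consists of $\ell$ abandonment penalties, running costs of order $\omega\beta$, and the cost of restarting at time $T+1$ from $\theta-\ell$ geometric items. Its conditional mean is $\ell\gamma+C_{\theta-\ell}+O(\omega(\beta+\gamma))$. Thus
\[
\E\Sigma^b=q(\ell\gamma+C_{\theta-\ell})\sum_{t_0=1}^T\prod_{i\le\ell}\one\{t_0\le t_i-1+b_i\}+O\bigl(q\omega(\beta+\gamma)\bigr).
\]
The alternating sum over $b$ turns each product into $\prod_i\one\{t_0=t_i\}$. It follows that
\[
\cD_\ell(e_{t_1},\dots,e_{t_\ell})
=q(\ell\gamma+C_{\theta-\ell})\one\{t_1=\dots=t_\ell\}-\chi\delta^{t_1}\one\{\ell=1\}+O\bigl(q\omega(\beta+\gamma)\bigr).
\]

Take $\mu_\ell=q(\ell\gamma+C_{\theta-\ell})-\chi\one\{\ell=1\}$. Since $c\le q\beta/2$ by \eqref{eq:small}, we have $\mu_\ell\ge q(\beta+\gamma)/2$ for all $\ell$, and $|\chi|\le\mu_1$. Dividing by $\mu_\ell$ and using $\delta^{t_1}=1+O(\omega)$ proves the lemma.
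\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walsh}]
Identify $\{1,\dots,T\}$ with the sign matrices $\varsigma\in\{-1,1\}^{(n-1)\times d}$, and put $\xi^0_{ij}(\varsigma)=\varsigma_{ij}$. The products $\chi_J=\prod_{i\in I(J)}\xi^0_{i,J_i}$ are distinct Walsh characters, so
\[
\sum_\varsigma\chi_J(\varsigma)\chi_{J'}(\varsigma)=T\,\one\{J=J'\}.
\]
Since $\chi_0=1$, the vectors $\xi^0_{ij}$ satisfy (i) and~(ii) when all the forms are diagonal.

For each $J\ne0$, introduce a real variable $a_J$. Let $i=\min I(J)$, let $J^-$ be $J$ with its $i$th entry set to zero, and add $a_J\chi_{J^-}$ to $\xi^0_{i,J_i}$. Consider equation~(i) for an index $J'$, at the diagonal forms and at $a=0$. Its derivative in $a_J$ is zero if $J'_i\ne J_i$. Otherwise the derivative is
\[
\sum_\varsigma\chi_{J^-}(\varsigma)\prod_{l\in I(J')\setminus\{i\}}\xi^0_{l,J'_l}(\varsigma)=T\,\one\{J'=J\}.
\]
The Jacobian is therefore $T$ times the identity. By the implicit function theorem, (i) has a solution for all forms near the diagonal ones, and this solution tends to $\xi^0$ as the forms tend to them. Condition~(ii) is open, so it persists.
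\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The instance is fixed, and constants may now depend on it. By \eqref{eq:multi}, changing patterns near $1$ by at most $\nu$ in supremum norm changes the value of any $n$ positions by $O(\nu)$, uniformly in the offsets. We add three successively smaller perturbations to the constant pattern.

\smallskip\noindent{\it Step 1: Selecting the offset zero.}
Give every type the pattern $1+\eps_1\one\{t=0\}$. We compute the first-order effect of one item on $\cW$, according to its offset $\sigma$.

If $\sigma>0$, the survival function is $G^0$ and the effect is zero. If $\sigma<0$, the survival function is $G^0+\eps_1s^{|\sigma|}e_{|\sigma|}$. Postponing a departure by one period can only make $\tau_\theta$ earlier, and it adds at most $c$ to $\cK$. The effect is therefore at least $-c\eps_1$.

If $\sigma=0$, the residual patience is a mixture. It is geometric with probability $1/(1+\eps_1)$, and otherwise the item leaves in the first period. In the latter case the count at time $1$ is at most $n$, so by \eqref{eq:C} the mean cost is at least
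\[
\bar\rho+nc+\delta\beta\ge C_n+nc .
\]
The first-order effect is thus at most $-nc\eps_1$.

The remaining terms are $O(\eps_1^2)$, uniformly in the offsets. Since $n\ge2$, we can fix a small $\eps_1$ such that the value with all offsets zero is below the value with any other offsets by at least $c\eps_1/2$.

\smallskip\noindent{\it Step 2: Selecting distinct types.}
Let $G^1$ be the survival function at offset zero. For $\phi\in\R^T$, we obtain the survival function $G^1+\phi$ at offset zero by adding $(1+\eps_1)s^{-t}\phi(t)$ to the pattern. Expand $\cW$ around $(G^1,\dots,G^1)$ as in \eqref{eq:expand}, with symmetric forms $\cD^1_\ell$. These tend to $\cD_\ell$ as $\eps_1\downarrow0$, so we may assume that $\cD^1_2$ is positive definite.

Because $T>n$, the kernel of $\cD^1_1$ contains vectors $v_1,\dots,v_n$ that are orthonormal for $\cD^1_2$. Give type $i$ the survival function $G^2_i=G^1+\eps_2v_i$ at offset zero. Items of types $i_1,\dots,i_n$, all at offset zero, then have value
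\[
\cW[G^1,\dots,G^1]+\eps_2^2\,\#\{l<l':i_l=i_{l'}\}+O(\eps_2^3).
\]
Fix $\eps_2$ small, and put $\lambda_0=\cW[G^2_1,\dots,G^2_n]$. Together with Step~1, this gives a rational $\kappa>0$ such that all positions that are not aligned have value at least $\lambda_0+3\kappa$.

\smallskip\noindent{\it Step 3: Inserting the polynomial.}
Expand $\cW$ around $(G^2_1,\dots,G^2_n)$, with a form $\cD^2_I$ for each nonempty $I$. If $\eps_1$ and $\eps_2$ are small, the forms $\cD^2_I/\mu_{|I|}$ satisfy the hypothesis of Lemma~\ref{lem:walsh}. Take the vectors $\xi_{ij}$ that it provides, and add to $G^2_i$ the perturbations
\[
\phi_i=\eps_3\sum_{j=1}^dy_i^j\,\xi_{ij}\quad(i<n),\qquad
\phi_n=\sum_{j=0}^dy_n^j\,\zeta_j,
\]
where $\zeta_0,\dots,\zeta_d\in\R^T$. By Lemma~\ref{lem:walsh}(i), all terms with $n\notin I$ vanish. The value of aligned positions is therefore
\[
\lambda_0+\sum_{j=0}^d\sum_J\eps_3^{|I(J)|}\,y_1^{J_1}\cdots y_{n-1}^{J_{n-1}}y_n^j\;\cD^2_{I(J)\cup\{n\}}(\xi_J,\zeta_j).
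\]
By Lemma~\ref{lem:walsh}(ii), the double sum is a surjective linear map from $(\zeta_0,\dots,\zeta_d)$ to $\cP$. Choose a linear right inverse. The aligned value then equals $\lambda_0+z(y)$, with $\phi_n$ linear in $z$.

Fix $\eps_3>0$ small, and then a small rational $r>0$, so that positions that are not aligned have value at least $\lambda_0+2\kappa$ whenever $\|z\|\le r$. All these choices can be made so small that the sizes of the patterns and $|\lambda_0-S(n)|$ are below $\eps'/2$.

Finally, replace $\lambda_0$ and the finitely many coefficients, including those of the dependence on $z$, by sufficiently close rationals. Keep $U_i(0)$ independent of $y$ and $z$. Properties (i)--(iii) follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ph}]
Put $B(k)=(1+k/M)^d$. For $0\le j\le d$, the polynomial $B(k)y(k)^j=(1+k/M)^{d-j}$ has nonnegative coefficients no larger than those of $B$. Hence, for $0\le\nu<m$, each coefficient of the polynomial $k\mapsto u(km+\nu)$ lies between $1-\eps'$ and $1+\eps'$ times the corresponding coefficient of $B$. The same holds for $\nu=m$ if $(1+1/M)^d\le1+\eps'$, because $u(km+m)=B(k+1)$.

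Since $1-h(a)=s\,u(a+1)/u(a)$, the hazard is uniformly close to $p$ for small $\eps'$. Also $\bar F_z(0)=1$. This proves~(i).

If $s(1+\eps')<1-\eps'$, then $u(km+\nu)-s\,u(km+\nu+1)$ has nonnegative coefficients in $k$. Each power of $k$ is a nonnegative combination of binomial coefficients $\binom kj$. Therefore
\[
\mathbb P(L=km+\nu+1)=\sum_{j=0}^db_{\nu j}\binom kjs^{mk},
\]
where the $b_{\nu j}$ are nonnegative and affine in $z$ over $\mathbb Q$. After normalization, the term $(\nu,j)$ is the law of
\[
\nu+1+m(j+N_0+\dots+N_j),
\]
where the $N_l$ are independent geometric variables on $\Z_+$ with ratio $s^m$. This is a rational phase-type law, which proves~(ii).

For~(iii), record the hidden phase of each item. Until $\tau_\theta$, the multiset of phases is a finite Markov chain. Its transition probabilities are affine in $z$, and it is absorbed almost surely, by the block argument of Lemma~\ref{lem:basic}. Its values thus solve a nonsingular linear system. Given the ages, the phases are independent, and their laws are rational in $z$ with positive denominators $\bar F_z(a)$. Averaging over the phases gives $W_z(x)$.
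\end{proof}

\section{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Use the construction of Section~\ref{sec:main} with $n\ge10$. Give arriving items the law \eqref{eq:law} with $U_n^z$ replaced by $1$. Give the initial item the law \eqref{eq:law} with $U_1,\dots,U_{n-1}$ replaced by $1$. The first law is rational and independent of $z$. The proof of Lemma~\ref{lem:ph} applies to both laws.

A state now also records whether the initial item is present, in which case it is the oldest item. Every such state with at most $n$ items can be reached before $\tau_\theta$. The proof of Lemma~\ref{lem:verify} therefore applies with the new initial state in place of the empty buffer.

Assign to each item the position given by the nearest peak retained in its own law. Only the initial item can have type $n$. The coding states are thus the states $x(k)$ in which the initial item has age $k_nm+nM$. We define $W_z(x(k))$ by \eqref{eq:multi} for all $k$, whether or not that item is the oldest. The arguments for \eqref{eq:margin}--\eqref{eq:solve} are unchanged.

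The kernel $\Gamma$ no longer depends on $z$. Only $G_n$ does, and it depends on $z$ affinely. Hence \eqref{eq:solve} is a solvable system of \emph{linear} equations and inequalities over $\mathbb Q$, and it has a rational solution.

The polynomial $R=2P^2-1$ does not involve $k_n$. If it is negative somewhere, it is negative at a point with $k_n\ge\max_{i<n}k_i$, where the initial item is the oldest. Thus $\pi_\theta$ is optimal exactly when $P(e,\cdot)$ has no zero in $\Z_+^9$. The other thresholds are strictly worse, as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repeated}]
For the average criterion, let $\rho>0$ be the optimal average reward, which is rational. In the stopping problem with time charge $\rho$, thresholds $\theta-1$ and $\theta$ both have value zero from the empty buffer. Hence $V(\theta-1)=S(\theta-1)$, and $V(j)=f(j)+\rho\,\E_\emptyset\tau_j$ for $j\le\theta$. The mean passage time is increasing and convex in $j$ \citep[Lemmas~5 and~18]{WP}, so Assumption~\ref{ass:tie} holds.

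For the discounted criterion, let $v>0$ be the optimal value, which is also rational. In the stopping problem with fixed cost $\alpha-v$ and $\rho=0$, both thresholds have value $v$. The evaluation formula \eqref{eq:fg}, which is valid for any real fixed cost, again gives Assumption~\ref{ass:tie}.

In either case, apply the reduction of Theorem~\ref{thm:undecidable} to this stopping problem, with a sufficiently small $\eps$. Give the repeated-clearing problem the fixed cost $\alpha'+W_z(\emptyset)$. This number is algebraic and computable, and it is close to $\alpha$ by Lemma~\ref{lem:verify}. Let $J(\tau)$ be the value of $\tau$ in the perturbed stopping problem. The repeated-clearing value of $\tau$ is then
\[
\rho+\frac{J(\tau)-W_z(\emptyset)}{\E\tau}
\qquad\text{or}\qquad
W_z(\emptyset)+\frac{J(\tau)-W_z(\emptyset)}{1-\E\delta^\tau},
\]
respectively. Thus every rule compares with $\pi_\theta$ in the same way in the two problems. The improving rule in Lemma~\ref{lem:verify}(ii) satisfies $1\le\tau\le\tau_\theta$ here, so it is admissible for repeated clearing.
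\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropic}]
Keep the construction of Section~\ref{sec:main}, and let $\widetilde W_z$ be the entropic value of $\pi_\theta$. By Lemma~\ref{lem:basic}(i), the reward from at most $n$ items has uniformly bounded exponential moments of small order, also conditionally on the departure times of those items. Hence $\widetilde W_z\to W_z$ as $\eta\to0$, uniformly in the state and in $z$. For small $|\eta|$, \eqref{eq:margin} holds for $\widetilde W_z$ with $\kappa_1/2$ in place of $\kappa_1$.

Put $\psi(v)=(e^{\eta(v-\lambda)}-1)/\eta$. This function is increasing and has the sign of $v-\lambda$. The quantity $\psi(\widetilde W_z(x))=\E_x\psi(\cR(\tau_\theta))$ has the form \eqref{eq:multi} with a bounded kernel. On coding states it is therefore given by a polynomial $\widetilde\Phi_z\in\cP$, and $\|\widetilde\Phi_z-z\|\le3r/4$ for small $|\eta|$.

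Weight each transition of the phase chain by $e^{-\eta\cdot\mathrm{cost}}$. The weighted matrix has spectral radius below one for small $|\eta|$, by the uniform tail bound. Its coefficients are algebraic, because the costs and $e^\eta$ are rational. Thus $z\mapsto\widetilde\Phi_z$ is a continuous rational map with algebraic coefficients. Since $\|R^*\|\le r/4$, the argument for \eqref{eq:solve} yields a computable algebraic solution of $\widetilde\Phi_z=R^*$.

It remains to adapt Lemma~\ref{lem:verify}. The function $\widetilde W_z(x)-S'(|x|)$ is bounded. Hence $\widetilde W_z(X_1)-\gamma A_0$ is a function of $|x|+1$ independent Bernoulli variables with uniformly bounded differences. By Hoeffding's lemma applied to its Doob martingale, its entropic value exceeds its mean by at most $K|\eta|(|x|+1)$. Part~(i) of Lemma~\ref{lem:verify} therefore holds for the entropic criterion, with $\kappa_0/2$, when $|\eta|$ is small.

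Define $Z_t$ as in that proof, using $\widetilde W_z$. Then $\psi(Z_t)$ is a supermartingale. By \eqref{eq:pathwise}, $\psi(Z_{t\wedge\tau})\ge\psi(\cR(\tau)-K)$, and the right side is integrable whenever $\tau$ has finite entropic value. Fatou's lemma gives $\E_x\psi(Z_\tau)\le\psi(\widetilde W_z(x))$. Parts~(ii) and~(iii) of Lemma~\ref{lem:verify} follow as before, and so do the conclusions of Theorems~\ref{thm:universal} and~\ref{thm:undecidable}.
\end{proof}

\end{document}
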